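# A Short Proof of the Error Bound for Latent Probit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Liao and Carin (2012) bound the estimation error of the classifier shared by the tasks of a latent probit model, using the sparsity of the domain transforms. We give a short, self-contained proof of their theorem, consisting of a union bound and one chain of inequalities. It needs no restricted eigenvalue, no cone condition and no spectral estimate for the transforms. The resulting bound holds with the same probability and is smaller by a factor of at least two. We also correct a misplaced transpose in the printed statement and show that the correction is necessary.

## 1. Introduction

Classification tasks with different feature spaces can share a classifier if their features come from a common latent space. In the latent probit model (LPM) of (Han et al., 2012), each task observes the latent features through its own sparse linear transform. The main theorem of that paper bounds the error of an $\ell_1$-penalized estimate of the shared classifier in terms of the nonzero entries of these transforms.

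The original argument is the only proof of the LPM bound that we know of. It adapts the restricted eigenvalue method of (Bickel et al., 2009; Lounici et al., 2009). The error is first bounded on the support of the true classifier, and a cone constant $c_0$ extends the bound to the other coordinates. The restricted eigenvalue is estimated by Weyl's inequality, a factorization of Rayleigh quotients, and a singular value bound quoted from (Byrne, 2009).

Other analyses of the Lasso start from its optimality conditions. The work in (Lounici, 2008) combines a coordinatewise bound on the gradient with Hölder's inequality. The analysis in (Ye & Zhang, 2010) also uses the sign of the gradient off the support; see (Huang & Zhang, 2012, Lemma 1). In (Koltchinskii et al., 2011, Theorem 1), a cone is avoided when the quadratic form of the design is bounded below on the whole space. These results take a condition on the design as a hypothesis, which for the LPM still has to be proved.

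In this paper, we work with the error vector alone, never introducing a minimum over other directions in the latent space. This shortens the proof in three ways.

First, the LPM bound is finite only if the pooled design has full rank. The whole error can therefore be bounded at once, and both the restricted eigenvalue and $c_0$ disappear.

Second, in each task every coordinate of the error can be written as a sum with as many terms as the corresponding column of the transform has nonzero entries. Applying the Cauchy–Schwarz inequality to these sums replaces Weyl's inequality, the Rayleigh quotient factorization and the quoted singular value bound.

Third, a Gaussian tail bound without a prefactor gives the stated probability directly.

The individual devices are known. The sign observation is that of Ye and Zhang, and the noise estimate is the standard one, as in (Lounici, 2008, Lemma 1). The Cauchy–Schwarz step is the elementary reason behind Byrne's bound; a more general form is in (Fercoq & Richtárik, 2015, Theorem 1). The vectors to which we apply it already occur inside the Rayleigh quotients of (Han et al., 2012). Our contribution is the direct route through these devices, the sharper LPM bound it gives, and the correction of the statement.

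## 2. The Latent Probit Model

We use the centered model for which the original theorem is stated. There are $M$ tasks and $F_0$ latent features. Task $m$ has $L_m$ training examples, $D_m$ observed features and a fixed domain transform $\mathbf F_m=[f_{mij}]\in\mathbb R^{D_m\times F_0}$. The tasks share a classifier $\mathbf w^*\in\mathbb R^{F_0}$. Each example of task $m$ is generated independently in three steps.

1. A latent vector $\mathbf s\sim\mathcal N(\mathbf 0,\mathbf I)$ is drawn.
2. The features $\mathbf x\sim\mathcal N(\mathbf F_m\mathbf s,\eta\mathbf I)$ are observed, where $\eta>0$.
3. The label is the sign of a response drawn from $\mathcal N(\mathbf s^T\mathbf w^*,1)$.

The observed vectors of task $m$ are the columns of $\mathbf X_m\in\mathbb R^{D_m\times L_m}$.

## 3. Theoretical Analysis of the LPM

The estimator and the assumptions are those of (Han et al., 2012, Section 3). Each $\mathbf F_m$ has full column rank. The latent features are estimated by least squares and pooled:

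$$
\widehat{\mathbf S}_m=(\mathbf F_m^T\mathbf F_m)^{-1}\mathbf F_m^T\mathbf X_m,\qquad
\boldsymbol\Psi=[\widehat{\mathbf S}_1,\dots,\widehat{\mathbf S}_M]\in\mathbb R^{F_0\times n_t},\tag{1}
$$

where $n_t=\sum_m L_m$. In place of labels, the analysis assumes that one observes

$$
\mathbf z=\boldsymbol\Psi^T\mathbf w^*+\mathbf e,\tag{2}
$$

with $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf I)$ independent of the features. The estimate is any

$$
\widehat{\mathbf w}\in\arg\min_{\mathbf w}\left(\|\mathbf z-\boldsymbol\Psi^T\mathbf w\|_2^2+r\|\mathbf w\|_1\right).\tag{3}
$$

Write $\boldsymbol\delta=\widehat{\mathbf w}-\mathbf w^*$, let $J$ be the support of $\mathbf w^*$, and put $s=|J|$. Let $\boldsymbol\psi_j^T$ be row $j$ of $\boldsymbol\Psi$, and put $\varepsilon_\psi=\max_j\|\boldsymbol\psi_j\|_2$. The transforms enter the bound through

$$
B_m=\max_i\sum_{j=1}^{F_0}\|\mathbf f_{m,:,j}\|_0\,f_{mij}^2>0,\qquad
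K=\sum_{m=1}^M\frac{\omega_{\min}(\mathbf X_m\mathbf X_m^T)}{B_m}.
$$

Here $\|\mathbf f_{m,:,j}\|_0$ counts the nonzero entries in column $j$ of $\mathbf F_m$, and $\omega_{\min}$ is the smallest eigenvalue. A bound with zero denominator is read as $+\infty$.

**Theorem 1.** *Let $F_0\ge2$, $a\ge\sqrt8$ and $r_a=a\varepsilon_\psi\sqrt{\ln F_0}$. With probability at least $P_e=1-F_0^{1-a^2/8}$, every solution of (3) with $r=r_a$ satisfies*

$$
\|\boldsymbol\delta\|_2\le\frac{r_a\sqrt s}{K}.\tag{4}
$$

*In particular, for every $c_0\ge0$,*

$$
\|\boldsymbol\delta\|_2\le
\frac{2a\varepsilon_\psi n_t^{-1}\sqrt{s(1+c_0^2s)\ln F_0}}
{\sum_{m=1}^M\omega_{\min}(\mathbf X_m\mathbf X_m^T/n_t)\,/\,B_m}.\tag{5}
$$

All proofs are in the Appendix. The right side of (5) is that of (4) multiplied by $2\sqrt{1+c_0^2s}$. The bound of (Han et al., 2012, Theorem 1) is (5), with $c_0$ the least nonnegative number such that

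$$
\|\boldsymbol\delta_{J^c}\|_1\le c_0\|\boldsymbol\delta_J\|_1.\tag{6}
$$

Thus (4) keeps the original dependence on the transforms and the data. It removes $c_0$, which depends on the unknown error, and its explicit dependence on the classifier's sparsity is $\sqrt s$. Two details of the printed statement need comment.

**The regularization parameter.** The printed theorem does not relate $r$ to $a$. Some relation is needed, because a large enough $r$ gives $\widehat{\mathbf w}=\mathbf 0$ however large $\mathbf w^*$ is. The original proof divides the squared loss by $n_t$ and uses the penalty weight $r_a/n_t$, which is exactly (3) with $r=r_a$. The original definition of the estimator omits this division, so one could also read the theorem with $r=r_a/n_t$. That reading is covered as well.

**Corollary 2.** *With probability at least $P_e$, inequality (5) holds simultaneously for all $r\in[0,r_a]$, all solutions of (3), and all $c_0\ge 0$ satisfying (6).*

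**The transpose.** The printed bound has $\mathbf X_m^T\mathbf X_m$ where (5) has $\mathbf X_m\mathbf X_m^T$. The original argument in fact yields the latter: a transpose is dropped in the penultimate line of its display (16).

If $L_m=D_m$, the two matrices have the same eigenvalues. If $L_m>D_m$, then $\omega_{\min}(\mathbf X_m^T\mathbf X_m)=0$. Hence (5) implies the inequality exactly as printed whenever $L_m\ge D_m$ for all $m$. Theorem 1 needs no such restriction, but without it the printed inequality is false in general.

**Proposition 3.** *Fix $M$, $F_0\ge2$, $a\ge\sqrt8$, $\eta>0$, sample sizes $L_m\ge1$, and a vector $\mathbf w^*$ with no zero entry. Take $r=r_a$ or $r=r_a/n_t$, and let $\mathbf F_m=[\mathbf I,\mathbf 0]^T\in\mathbb R^{D\times F_0}$ for all $m$. If $\mathbf X_m\mathbf X_m^T$ is replaced by $\mathbf X_m^T\mathbf X_m$ and $c_0$ is the least constant in (6), then the probability that (5) holds tends to zero as $D\to\infty$.*

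## 4. Conclusions

The LPM error bound follows by estimating $\|\boldsymbol\Psi^T\boldsymbol\delta\|_2^2$ from both sides. Sparsity of the transforms makes it at least $K\|\boldsymbol\delta\|_2^2$, and sparsity of the classifier makes it at most $r_a\sqrt s\,\|\boldsymbol\delta\|_2$. Like the original theorem, the result concerns the two-step estimator (1), (3) under assumption (2).

## Appendix

**Proof of Theorem 1**

*The noise.* A standard normal variable $Z$ with density $\varphi$ satisfies, for $t\ge0$,

$$
\mathbb P(|Z|>t)=2\int_0^\infty\varphi(t+x)\,dx\le e^{-t^2/2},
$$

because $\varphi(t+x)\le e^{-t^2/2}\varphi(x)$ for $x\ge 0$. Given the features, $\boldsymbol\psi_j^T\mathbf e$ is a centered normal variable with variance at most $\varepsilon_\psi^2$. So $|\boldsymbol\psi_j^T\mathbf e|>r_a/2$ has probability at most $F_0^{-a^2/8}$. By the union bound, the event $\|\boldsymbol\Psi\mathbf e\|_\infty\le r_a/2$ has probability at least $P_e$. We work on this event.

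*The classifier.* By (2), the first-order condition for (3) reads

$$
\mathbf v:=\boldsymbol\Psi\boldsymbol\Psi^T\boldsymbol\delta=\boldsymbol\Psi\mathbf e-\tfrac r2\,\mathbf g,
\qquad\text{where } |g_j|\le1\text{ and } g_j\widehat w_j=|\widehat w_j|.\tag{7}
$$

Since $r=r_a$, we have $|v_j|\le r_a$ for all $j$. For $j\notin J$ we have $\delta_j=\widehat w_j$, so $\delta_jv_j=\delta_j\boldsymbol\psi_j^T\mathbf e-\frac{r_a}2|\delta_j|\le0$.

*The transforms.* Put $\mathbf u_m=\mathbf F_m(\mathbf F_m^T\mathbf F_m)^{-1}\boldsymbol\delta$, so that $\mathbf X_m^T\mathbf u_m=\widehat{\mathbf S}_m^T\boldsymbol\delta$ and $\mathbf F_m^T\mathbf u_m=\boldsymbol\delta$. The sum $\delta_j=\sum_if_{mij}u_{mi}$ has at most $\|\mathbf f_{m,:,j}\|_0$ nonzero terms. By the Cauchy–Schwarz inequality,

$$
\|\boldsymbol\delta\|_2^2\le\sum_j\|\mathbf f_{m,:,j}\|_0\sum_if_{mij}^2u_{mi}^2\le B_m\|\mathbf u_m\|_2^2.
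$$

Together, these facts give

$$
\begin{aligned}
K\|\boldsymbol\delta\|_2^2
&\le\sum_m\omega_{\min}(\mathbf X_m\mathbf X_m^T)\,\|\mathbf u_m\|_2^2
\le\sum_m\|\mathbf X_m^T\mathbf u_m\|_2^2
=\|\boldsymbol\Psi^T\boldsymbol\delta\|_2^2=\boldsymbol\delta^T\mathbf v\\
&\le r_a\|\boldsymbol\delta_J\|_1\le r_a\sqrt s\,\|\boldsymbol\delta\|_2.
\end{aligned}\tag{8}
$$

If $K\|\boldsymbol\delta\|_2=0$, there is nothing to prove. Otherwise, dividing by it gives (4), and hence (5). □

**Proof of Corollary 2**

We use Hölder's inequality as in (Lounici, 2008), on the same event as above. For $r\le r_a$, equation (7) still gives $\|\mathbf v\|_\infty\le r_a$, and the first line of (8) holds for any $r$. By (6),

$$
K\|\boldsymbol\delta\|_2^2\le\boldsymbol\delta^T\mathbf v\le r_a\|\boldsymbol\delta\|_1\le r_a(1+c_0)\sqrt s\,\|\boldsymbol\delta\|_2.
$$

This implies (5), because $(1+c_0)\sqrt s\le2\sqrt{s(1+c_0^2s)}$ for every integer $s\ge0$. □

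**Proof of Proposition 3**

Here $B_m=1$, $s=F_0$ and $c_0=0$. The first $F_0$ rows of $\mathbf X_m$ form $\widehat{\mathbf S}_m$, and the other entries are independent $\mathcal N(0,\eta)$ variables. Realize all values of $D$ on one probability space by appending such rows. Then $\boldsymbol\Psi$, $\mathbf z$, $r$, the solution set of (3) and the numerator of (5) do not depend on $D$.

If $\mathbf w^*$ solved (3), then (7) would give $|\boldsymbol\psi_1^T\mathbf e|=r/2$, since $w_1^*\ne0$. This event has probability zero, because $\boldsymbol\psi_1\ne\mathbf 0$ almost surely and $r$ is a function of $\boldsymbol\Psi$. The solution set is closed, so almost surely it lies at a positive distance from $\mathbf w^*$.

By the strong law of large numbers, $\mathbf X_m^T\mathbf X_m/D\to\eta\mathbf I$ almost surely, so $\omega_{\min}(\mathbf X_m^T\mathbf X_m)\to\infty$. The modified right side of (5) therefore tends to zero. Almost surely the inequality fails for all large $D$, and the claim follows by bounded convergence. □
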